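# Multi-Task Differential Privacy When Users Rarely Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning under user-level differential privacy, $n$ users contribute to $m$ tasks of dimension $d$. Methods that divide each user's privacy budget among her tasks pay a factor $\log(1/\delta)$ in squared error. This factor is known to be necessary when all users take part in all tasks. We ask whether it is necessary when the task-user graph is sparse.

We show that it is not. Our algorithm monitors the privacy loss that each user actually incurs, and secretly retires the few users for whom it grows large. For ridge regression with arbitrary bounded data on a sparse, skewed, private random graph, this replaces $\log(1/\delta)$ by $\log(n/m)+\log\log(1/\delta)$.

We prove a matching lower bound. When $n/m$ exceeds a fixed polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, the minimax excess risk is $\Theta\big(\frac{dm^2}{n\epsilon^2}\log\frac nm\big)$, which does not depend on $\delta$. Every method that treats the tasks separately has risk $\Omega\big(\frac{dm^2}{n\epsilon^2}\log\frac1\delta\big)$.

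## 1 Introduction

User-level differential privacy (DP) requires a learned model to hide everything that any one user contributed. Krichene et al. (2023) study it for many tasks at once. A bipartite graph $\Omega\subseteq[m]\times[n]$ records which users take part in which tasks, and the objective is
$$L(\theta)=\sum_{i=1}^m L_i(\theta_i),\qquad L_i(\theta_i)=\sum_{j:(i,j)\in\Omega}\ell(\theta_i;x_{ij},y_{ij}).$$
They give each user a Rényi budget $\beta$ and divide it among her tasks by means of weights. On a random graph with skewed task sizes, their bound for ridge regression is $\tilde O(dm^2/(n\beta))$. An $(\epsilon,\delta)$ guarantee needs $\beta\approx\epsilon^2/\log(1/\delta)$, so the risk carries a factor $\log(1/\delta)$.

This factor is usually regarded as settled, because Steinke and Ullman (2016) proved it necessary for one-way marginals. Their proof makes about $\log(1/\delta)$ copies of each user. A sparse task-user graph has no room for copies, since two users share only a small part of their tasks. Their gradients are then nearly orthogonal, whatever their data. This suggests a question: *does a sparse graph have to pay for $\delta$ in the same way?*

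We find that it does not. The quantity that takes the place of $\delta$ is essentially $m/n$, the number of tasks per user in the population. No division of the budget can reach this rate, because the noise in one task has to affect which data are used in the others.

### 1.1 Contributions

1. We give a mechanism for adaptively chosen weighted sums in which $\log(1/\delta)$ constrains only the *overlap between two users* (Theorem 3.2). It applies to sufficient statistics perturbation and to noisy gradient descent (Theorems 3.3 and 3.4).
2. In a sparse version of the random model of Krichene et al., we obtain excess risk $O\big(\frac{dm^2}{n\epsilon^2}(\log\frac nm+\log\log\frac1\delta)\big)$. The algorithm protects the graph as well as the data, and is private on every input (Theorem 4.2).
3. We prove a lower bound with factor $\log\frac n{md}$ for all algorithms, and one with factor $\log\frac1\delta$ for algorithms that treat tasks separately (Theorem 4.3). The gap between the two classes is unbounded even for $\delta=n^{-2}$.

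### 1.2 Related Work

The weights and the graph model come from Krichene et al. (2023). To our knowledge, all earlier $(\epsilon,\delta)$ bounds with their dependence on $m$ and $d$ contain the factor $\log(1/\delta)$. Ghazi et al. (2024) use sparse gradients to reduce the dependence on dimension, in a setting where users may have identical supports. Steinke and Ullman (2016) and Ghazi et al. (2021) repair rare large noise coordinates. This removes a logarithm of the number of queries but keeps $\log(1/\delta)$.

Closest to our algorithm is the individual Rényi filter of Feldman and Zrnic (2021), which drops a user when her squared gradient norms add up to a budget. That rule does not look at the realized noise, and its Rényi guarantee is converted at the usual cost. Taylor et al. (2026) track realized privacy loss in order to halt a whole interaction. We use it to remove single users, and must then control what one user's removal reveals about the others. For this we adapt the idea of paying only for rare outcomes, from the sparse vector technique, Kaplan et al. (2021), and Cohen and Lyu (2023).

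Our lower bounds are tracing attacks in the tradition of Bun et al. (2014) and Dwork et al. (2015). They obtain the logarithmic factor from the tail of the tracing statistic, with no copying of users.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega_i$ be the users of task $i$, $\Omega^j$ the tasks of user $j$, and $n_i=|\Omega_i|\ge1$. We assume $m\le n$, $\epsilon\le1$ and $\delta<1$, and write
$$\kappa=6+\lceil\log(1/\delta)\rceil .$$
The excess risk of $\hat\theta$ is $\mathbb E L(\hat\theta)-L(\theta^*)$, where $\theta^*$ minimizes $L$. Asymptotic notation hides only universal constants, and $C$ is a sufficiently large universal constant. Given task weights $\omega_i>0$, the *overlap* of users $j$ and $k$ is
$$\rho_{jk}=\sum_{i\in\Omega^j\cap\Omega^k}\omega_i^2 .$$

### 2.2 User-Level Differential Privacy

A data set is a finite set of users. Each has a distinct identifier from an ordered set, a set of tasks, and data for those tasks. Two distributions $P,Q$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close whenever one user is added or removed. The numbers $n$, $n_i$ and $\omega_i$ used by an algorithm are public parameters, and stay fixed in this comparison.

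## 3 Budget Control via Retirement

We begin with some intuition. Suppose we release $\mu\sum_jv_j+\xi$, with unit vectors $v_j$ and standard Gaussian $\xi$. The privacy loss of user $j$ is $\mu\langle\xi,v_j\rangle+\mu^2/2$. It is typically of order $\mu$, but the noise must be calibrated to its extreme value $\mu\sqrt{\log(1/\delta)}$.

The curator knows $\xi$. It can therefore release the sum in instalments, watch this loss, and stop using a user before the loss becomes extreme. The difficulty is that $\xi$ equals the output minus everyone's data, so retiring user $k$ reveals something about user $j$. This effect passes through $\langle v_j,v_k\rangle$, which the graph controls.

**Definition 3.1.** A weighted graph is *$K$-separated* if, for all users $j\ne k$,
$$\rho_{jj}\le1,\qquad \rho_{jk}\le\frac1{2\kappa},\qquad 1+\sum_{k'\ne j}\rho_{jk'}^2\le K .$$

The first condition is the usual budget constraint, normalized to 1. Only the second involves $\delta$. The parameter $K$ will enter the noise through its logarithm.

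Given parameters $\Lambda$ and $T$, define the retirement probability
$$h(u)=\frac1T\min\Big\{4\kappa^2,\ \exp\big(-\Lambda+\sqrt\Lambda\,(|u|-4\sqrt\Lambda)_+\big)\Big\}.$$

> **Algorithm 1: Task-weighted noisy sums with retirement**
>
> Set $\mu=\epsilon/(16\sqrt\Lambda)$, and $a_j^1=1$, $B_j^0=0$ for every user $j$. For $t=1,\dots,T$:
>
> 1. From user $j$'s data and the earlier releases, compute vectors $\phi_{ij}^t$, $i\in\Omega^j$, of norm at most 1. Let $v_j^t$ have block $\omega_i\phi^t_{ij}$ for $i\in\Omega^j$ and zero for other tasks. Append a coordinate, used by no other user, that makes $\|v_j^t\|=1$.
> 2. Draw standard Gaussian $\xi^t$ and let $Y^t=\frac{\mu}{\sqrt T}\sum_ja_j^tv_j^t+\xi^t$. Release the task blocks $Y_i^t$.
> 3. Set $B_j^t=B_j^{t-1}+\langle\xi^t,v_j^t\rangle/\sqrt T$ for all $j$.
> 4. Each user with $a_j^t=1$ retires independently with probability $h(B_j^t)$. Set $a_j^{t+1}=0$ if $j$ has retired, and $a_j^{t+1}=1$ otherwise.

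We state the privacy guarantee first. Proofs are in Appendix A.

**Theorem 3.2 (Privacy guarantee of Algorithm 1).** *Let $\Lambda\ge\log(4\kappa^2K)$ and $T\ge8\kappa^2$. If the graph of a data set $D$ is $K$-separated, then for every user $j$ the releases on $D$ and on $D\setminus\{j\}$ are $(\epsilon,\delta)$-close.*

Section 4 shows how to enforce separation when the graph is private.

### 3.1 Multi-Task Ridge Regression

Let $\ell(\theta;x,y)=(\theta\cdot x-y)^2+\lambda\|\theta\|^2$. We use the boundedness assumption of Krichene et al. with unit constants: $\|x_{ij}\|,|y_{ij}|\le1$ and $\|\theta_i^*\|\le1$. Privacy needs only the bounds on $x$ and $y$, which clipping enforces.

Run Algorithm 1 with $T=8\kappa^2$ and $\phi_{ij}^t=(x_{ij}x_{ij}^\top,\,y_{ij}x_{ij})/\sqrt2$. Each $B_j$ is the same Gaussian random walk in distribution. So $q=\mathbb E\frac1T\sum_ta_j^t$ is a constant that does not depend on the user or the data, and it can be computed in advance. Output
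$$(\hat G_i,\hat b_i)=\frac{\sqrt2}{q\mu\omega_i\sqrt T}\sum_tY_i^t,\qquad 
\hat\theta_i\in\operatorname*{argmin}_{\|\theta\|\le1}\ \theta^\top\hat G_i\theta-2\hat b_i\cdot\theta+\lambda n_i\|\theta\|^2 .$$

**Theorem 3.3 (Utility for ridge regression).** *On a $K$-separated graph, with $\Lambda=\log(4\kappa^2Kn/m)$, the excess risk is*
$$O\Big(\frac{d\,\Lambda}{\lambda\epsilon^2}\sum_{i=1}^m\frac1{\omega_i^2n_i}\Big).$$

After normalizing the weights, the bound of Krichene et al. has this form with $\log(1/\delta)$ in place of $\Lambda$.

### 3.2 Multi-Task Convex Minimization

Let $\ell$ be convex and $\Gamma$-Lipschitz on a closed convex set $\mathcal C\subseteq\mathbb R^d$. Take $\phi_{ij}^t=\nabla\ell(\theta_i^t;x_{ij},y_{ij})/\Gamma$, and run projected gradient descent with gradient estimates $g_i^t=\Gamma\sqrt T\,Y_i^t/(\mu\omega_i)$. Retirement now causes a bias. We control it by adding the logarithm of the average task size to $\Lambda$.

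**Theorem 3.4 (Utility for gradient descent).** *On a $K$-separated graph, let $M=n|\Omega|/m^2$, $\Lambda=\log(4\kappa^2KM)$ and $T=8\kappa^2+\lceil M^2\rceil$. With the step sizes and averaging of Appendix A.3, the excess risk is*

*(a) $O\big(\|\mathcal C\|\Gamma\frac{\sqrt{d\Lambda}}{\epsilon}\sum_i\frac1{\omega_i}\big)$ if $\mathcal C$ has diameter $\|\mathcal C\|$;*

*(b) $O\big(\frac{\Gamma^2d\Lambda}{\lambda\epsilon^2}\sum_i\frac1{\omega_i^2n_i}\big)$ if $\ell$ is $\lambda$-strongly convex.*

Two special cases illustrate these bounds.

**Complete graph.** Here $\rho_{jk}=\rho_{jj}$, so separation forces $\sum_i\omega_i^2\le1/(2\kappa)$. The factor $\log(1/\delta)$ returns, in agreement with Steinke and Ullman.

**At most one shared task.** Suppose every user has $s\ge2\kappa$ tasks, the tasks have equal size, and two users share at most one task. Then $\omega_i^2=1/s$ is allowed, with $K=1+n/m$. Theorem 3.3 holds with $\Lambda=O(\log(\kappa n/m))$.

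## 4 Optimal Rates Under Distribution Skew

We now use the random model of Krichene et al., with a sparsity condition.

**Assumption 4.1.** The sets $\Omega_i$ are independent, uniformly random subsets of $[n]$ with public sizes $n_i$. Moreover $\delta\le1/n$,
$$|\Omega|\le\min\Big\{n^{3/2},\frac{mn}{4\kappa}\Big\},\qquad\text{and}\qquad n_i\ge\frac{C\kappa^2}{\epsilon}\cdot\frac nm\quad\text{for all } i.$$

This allows heavy skew, including tasks that contain every user. We take the same weights as Krichene et al., up to scale: $\omega_i^2=n/(6mn_i)$. Some lower bound of order $n/m$ on $n_i$ is needed for even one such weight to fit in a user's budget.

A graph drawn from this model is separated with high probability, but privacy has to hold on all inputs. Let $\bar\rho=|\Omega|/(mn)$, computed from the public sizes. Say that distinct users $j,k$ *conflict* if
$$\rho_{jk}>\bar\rho+8\kappa\max_{i\in\Omega^j\cap\Omega^k}\omega_i^2,$$
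where an empty maximum is zero.

> **Algorithm 2: Ridge regression on a private graph**
>
> 1. Let $\Delta=\max\{0,\ |D|-n,\ \max_i(|\Omega_i|-n_i)\}$ on the input $D$, and let $n_{\min}=\min_in_i$. If $\Delta+\mathrm{Lap}(2/\epsilon)>n_{\min}/2$, output $0$ and stop.
> 2. Delete all users with $\rho_{jj}>1$.
> 3. Scan the conflicting pairs in lexicographic order of identifiers. Whenever both users of a pair are still present, delete both.
> 4. Run the method of Section 3.1 on the remaining users, with privacy parameter $\epsilon/2$, $K=50\kappa^2(n/m)^2$ and $\Lambda=\log(4\kappa^2Kn/m)$.

**Theorem 4.2 (Privacy-utility trade-off of Algorithm 2).** *With parameters as in Assumption 4.1, Algorithm 2 is $(\epsilon,\delta)$-DP on all data sets. With probability at least $1-n^{-2}$ over $\Omega$, for all features and labels as in Section 3.1, its excess risk is*
$$O\Big(\frac{dm^2}{\lambda n\epsilon^2}\Big(\log\frac nm+\log\log\frac1\delta\Big)\Big).$$

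Call an algorithm *task-by-task* if, for each fixed $\Omega$, the output $\hat\theta_i$ depends only on the data of task $i$ and on randomness that is independent across tasks. This covers both algorithms of Krichene et al., with any graph-dependent weights and any noise distribution.

**Theorem 4.3 (Lower bounds).** *Let $\lambda=1$ and suppose Assumption 4.1 holds. With probability at least $1-n^{-2}$ over $\Omega$, the following hold, even if the graph and the features are public and only labels are protected.*

*(a) If $n\ge Cmd/\epsilon^4$, every $(\epsilon,\delta)$-DP algorithm has worst-case excess risk $\Omega\big(\frac{dm^2}{n\epsilon^2}\log\frac n{md}\big)$.*

*(b) If $n\ge Cmd\kappa/\epsilon^2$, every task-by-task $(\epsilon,\delta)$-DP algorithm has worst-case excess risk $\Omega\big(\frac{dm^2}{n\epsilon^2}\log\frac1\delta\big)$.*

If $n\ge Cmd^2\kappa/\epsilon^4$, then $\log\kappa\le\log\frac nm\le2\log\frac n{md}$. In this range, for $\lambda=1$, the two theorems give the minimax excess risk:
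$$\Theta\Big(\frac{dm^2}{n\epsilon^2}\,\log\frac nm\Big).$$

For example, fix $d$ and $\epsilon$, and let $|\Omega|\le n^{3/2}$.

- Take $\delta=n^{-2}$, $m=n/\log^2n$ and all $n_i\ge\log^5n$. The optimal risk is of order $\frac{m^2}n\log\log n$, while task-by-task methods have risk at least of order $\frac{m^2}n\log n$.
- Take $\delta=\exp(-n^{0.09})$, $m=n^{0.9}$ and all $n_i\ge n^{0.3}$. Task-by-task methods lose a factor of order $n^{0.09}/\log n$.

The appearance of $m/n$ has a simple explanation. A mechanism can suppress the tail of the privacy loss by treating unlucky users specially. An output with $md$ coordinates, however, cannot substantially change the empirical distribution of $n\gg md$ tracing statistics. The Gaussian tail must therefore be paid for down to a probability polynomial in $md/n$, and no further.

## 5 Conclusion

Dividing a Rényi budget among tasks ignores how little two users have in common. Using this structure reduces the dependence on $\delta$ exponentially, and removes it in the range where our bounds match.

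We do not know whether the term $\log\log(1/\delta)$ is needed when $n$ is comparable to $m$, or whether the extra logarithm in Theorem 3.4 is needed. The results are asymptotic. With our constants the mechanism does not beat Gaussian noise at common parameter values, and we have not evaluated it empirically.

## Appendix A: Proofs

### A.1 Theorem 3.2 (Privacy guarantee of Algorithm 1)

We have $\Lambda\ge4$, and $|\langle v_j^t,v_k^t\rangle|\le\rho_{jk}$ for $j\ne k$. The function $h$ has the following properties:

- $h\le1/2$, and $\log h$ is $\sqrt\Lambda$-Lipschitz;
- $h(u)=e^{-\Lambda}/T$ for $|u|\le4\sqrt\Lambda$;
- $h(u)=4\kappa^2/T$ for $|u|\ge6\sqrt\Lambda$.

Say that user $k$ is *alarmed* from the first time that $|B_k^t|\ge3\sqrt\Lambda$.

**Lemma A.1.** *Any $s\le\kappa$ given users all become alarmed with probability at most $e^{-s\Lambda}$.*

*Proof.* Stop each walk when its user becomes alarmed, fix signs $\sigma_k$, and consider the sum of the stopped walks $\sigma_kB_k$. Given the past, each increment is a centered Gaussian with variance at most $(s+s^2/(2\kappa))/T\le2s/T$. So the sum ends at or above $3s\sqrt\Lambda$ with probability at most $e^{-9s\Lambda/4}$. If all $s$ users become alarmed, this happens for one of the $2^s$ choices of signs. ∎

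**Lemma A.2.** *Let $h,h'\in(0,\frac12]$, $|\log(h/h')|\le\gamma$, $\alpha\ge1$ and $\alpha\gamma\le\frac14$. Let $X\sim\mathrm{Ber}(h)$, and let $r$ be the likelihood ratio of $\mathrm{Ber}(h)$ to $\mathrm{Ber}(h')$. Then $\mathbb E\big[r(X)^\alpha e^{-8\alpha^2\gamma^2X}\big]\le1$.*

*Proof.* Since $h,h'\le\frac12$, both values of $r$ lie in $[e^{-\gamma},e^\gamma]$. On this interval Taylor's theorem gives
$$x^{\alpha+1}\le1+(\alpha+1)(x-1)+e^{1/4}\alpha^2(x-1)^2 .$$
Put $x=r$ and average under $\mathrm{Ber}(h')$:
$$\mathbb E\,r(X)^\alpha\le1+e^{1/4}\alpha^2\frac{(h-h')^2}{h'(1-h')}\le1+8e^{1/4}\alpha^2h\sinh^2(\gamma/2)\le1+3\alpha^2\gamma^2h .$$
The factor $e^{-8\alpha^2\gamma^2X}$ lowers this expectation by at least $he^{-1/4}(1-e^{-8\alpha^2\gamma^2})\ge4\alpha^2\gamma^2h$. ∎

*Proof of Theorem 3.2.* We compare extended transcripts. These contain every $Y^t$, with the appended coordinates of all users of $D$, and all bits $a_k^t$. As functions of the transcript, define
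$$\xi^t=Y^t-\frac\mu{\sqrt T}\sum_{k\in D}a_k^tv_k^t,\qquad \xi'^t=\xi^t+\frac\mu{\sqrt T}a_j^tv_j^t .$$
Let $B_k$ and $B'_k$ be the walks of step 3 computed from $\xi$ and $\xi'$ respectively. For $k\ne j$ we have $|B_k^t-B_k'^t|\le\mu\rho_{jk}$.

Let $P$ be the law of the transcript on $D$. Let $Q$ be the law under which each $\xi'^t$ is standard Gaussian given the past, users $k\ne j$ retire with probability $h(B_k'^t)$, and $j$ retires with probability $h(B_j^t)$. Under $Q$ the bits of $j$ affect nothing else, so the released part is distributed as a run on $D\setminus\{j\}$.

The coins of $j$ cancel in the likelihood ratio. If $\tau$ is the last round with $a_j^\tau=1$, then
$$\log\frac{dP}{dQ}=\underbrace{\mu B_j^\tau+\frac{\mu^2\tau}{2T}}_{I_1}+I_2,$$
where $I_2$ is the sum of the log-likelihood ratios of the other users' retirement coins.

*Step 1: the direct loss.* Under either law, the increments of $B_j$ are conditionally Gaussian, with variance $1/T$ and mean at most $\mu/T$ in absolute value. Let $X_t=a_j^te^{2\kappa B_j^t}$, with $X_0=1$. Condition on the transcript up to $Y^t$, before the coins of round $t$.

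The next increment multiplies $e^{2\kappa B_j}$ by at most $e^{4\kappa^2/T}\le1+8\kappa^2/T$ in expectation. If $B_j^t\ge6\sqrt\Lambda$, the user survives the coin with probability $1-4\kappa^2/T$, so the conditional mean of $X_{t+1}$ is at most $X_t$. Otherwise it is at most $X_t+b$, where $b=\frac{8\kappa^2}Te^{12\kappa\sqrt\Lambda}$.

Hence $X_t+(T-t)b$ is a nonnegative supermartingale, and the maximal inequality gives
$$\Pr(B_j^\tau>7\sqrt\Lambda)\le(1+Tb)e^{-14\kappa\sqrt\Lambda}\le(1+8\kappa^2)e^{-2\kappa\sqrt\Lambda}\le e^{-\kappa}.$$
The same holds for $-B_j$. So under either law, $|I_1|\le7\mu\sqrt\Lambda+\mu^2/2\le\epsilon/2$ except with probability $2e^{-\kappa}$.

*Step 2: the loss through other users.* Work under $P$, and consider a coin of a user $k\ne j$. If $k$ is not yet alarmed, then $|B_k^t|$ and $|B_k'^t|$ are both at most $4\sqrt\Lambda$. The two retirement probabilities are then equal, and the coin contributes zero to $I_2$. In any case their logarithms differ by at most $\gamma_k=\sqrt\Lambda\,\mu\rho_{jk}=\epsilon\rho_{jk}/16$.

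Take $\alpha=6\kappa/\epsilon$. Separation gives $\alpha\gamma_k\le3/16$. Put
$$\nu_k=8\alpha^2\gamma_k^2=\tfrac98\kappa^2\rho_{jk}^2\le1,\qquad W=\sum_{k\ne j}\nu_k\mathbf 1\{k\text{ becomes alarmed}\}.$$
Apply Lemma A.2 successively to the coins of alarmed users. Each user retires at most once, so $\mathbb Ee^{\alpha I_2-W}\le1$. Therefore $\alpha I_2\le W+\kappa$ except with probability $e^{-\kappa}$.

To bound $W$ we use the moment method of Schmidt et al. (1995). Let $S$ be the sum of $\nu_{k_1}\cdots\nu_{k_\kappa}$ over ordered $\kappa$-tuples of distinct alarmed users other than $j$. Since $\nu_k\le1$, the event $W\ge2\kappa$ implies $S\ge W(W-1)\cdots(W-\kappa+1)\ge\kappa^\kappa$. By Lemma A.1,
$$\mathbb ES\le\Big(e^{-\Lambda}\sum_{k\ne j}\nu_k\Big)^\kappa\le\big(\tfrac98\kappa^2Ke^{-\Lambda}\big)^\kappa\le1 .$$
So $P(W\ge2\kappa)\le e^{-\kappa}$. It follows that $I_2\le3\kappa/\alpha=\epsilon/2$ except with $P$-probability $2e^{-\kappa}$.

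Under $Q$, exchange the roles of $B_k$ and $B'_k$. Lemma A.1 applies to the walks $B'_k$, since $\xi'$ is now the Gaussian noise. The same argument gives $-I_2\le\epsilon/2$ except with probability $2e^{-\kappa}$.

Combining the two steps, $P(\log\frac{dP}{dQ}>\epsilon)$ and $Q(\log\frac{dQ}{dP}>\epsilon)$ are both at most $4e^{-\kappa}\le\delta$. ∎

### A.2 Theorem 3.3 (Utility for ridge regression)

A user who is never alarmed retires with probability at most $e^{-\Lambda}/T$ per round. With Lemma A.1, this gives
$$\Pr(j\text{ ever retires})\le2e^{-\Lambda}.\tag{1}$$
Let $\bar a_j=\frac1T\sum_ta_j^t$. By (1), $q\ge\frac12$ and $\operatorname{Var}\bar a_j\le\mathbb E(1-\bar a_j)^2\le2e^{-\Lambda}$.

Here the vectors $v_j$ do not depend on $t$. Given the noise, the $\bar a_j$ are therefore independent, with $\mathbb E[\bar a_j\mid\xi]=F(\zeta_j)$ for $\zeta_j=(\langle\xi^t,v_j\rangle)_{t\le T}$ and one fixed function $F$. This function is even, because $h$ is even.

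For $j\ne k$, the vectors $\zeta_j,\zeta_k$ are standard Gaussian, with coordinatewise correlation $r=\langle v_j,v_k\rangle$. Write $F=\sum_lF_l$ for the decomposition by Hermite degree. Mehler's formula gives $\operatorname{Cov}(\bar a_j,\bar a_k)=\sum_{l\ge1}r^l\|F_l\|^2$, and $F_1=0$ by evenness. Hence
$$|\operatorname{Cov}(\bar a_j,\bar a_k)|\le r^2\operatorname{Var}F\le2e^{-\Lambda}\rho_{jk}^2 .$$
Summing over $j,k\in\Omega_i$,
$$\mathbb E\Big\|\sum_{j\in\Omega_i}(\bar a_j/q-1)\phi_{ij}\Big\|^2\le8e^{-\Lambda}Kn_i .$$

Let $(G_i,b_i)=\sqrt2\sum_j\phi_{ij}$ be the true statistics. The error of $(\hat G_i,\hat b_i)$ is $\sqrt2$ times the sum just bounded, plus Gaussian noise with i.i.d. entries of variance $2/(q\mu\omega_i)^2$. A standard Gaussian $d\times d$ matrix has mean squared operator norm $O(d)$. So $E_i=\|\hat G_i-G_i\|_{\rm op}+\|\hat b_i-b_i\|$ satisfies
$$\mathbb EE_i^2=O\big(e^{-\Lambda}Kn_i+d/(\mu\omega_i)^2\big).$$

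The true and noisy objectives differ by a function that is $2E_i$-Lipschitz on the unit ball. Thus
$$\lambda n_i\|\hat\theta_i-\theta_i^*\|^2\le L_i(\hat\theta_i)-L_i(\theta_i^*)\le2E_i\|\hat\theta_i-\theta_i^*\|,$$
and the excess loss of task $i$ is at most $4E_i^2/(\lambda n_i)$. The excess risk is therefore
$$O\Big(\frac1\lambda\Big(mKe^{-\Lambda}+\frac d{\mu^2}\sum_i\frac1{\omega_i^2n_i}\Big)\Big).$$
Finally, $\sum_in_i\omega_i^2=\sum_j\rho_{jj}\le n$, so Cauchy–Schwarz gives
$$\sum_i\frac1{\omega_i^2n_i}\ge\frac{m^2}n.\tag{2}$$
Since $mKe^{-\Lambda}\le m^2/n$, the first term is absorbed by the second. ∎

### A.3 Theorem 3.4 (Utility for gradient descent)

Let $r_i$ be the number of users of task $i$ who ever retire. The bound (1) also holds for adaptive vectors, so $\mathbb Er_i\le2e^{-\Lambda}n_i$ and $\mathbb Er_i^2\le2e^{-\Lambda}n_i^2$.

We have $g_i^t=\nabla L_i(\theta_i^t)-e_i^t+(\text{fresh centered noise})$, where $\|e_i^t\|\le\Gamma r_i$. Also
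$$\mathbb E\|g_i^t\|^2\le H_i^2:=\Gamma^2\big(n_i^2+dT/(\mu\omega_i)^2\big).$$
With $D_t=\|\theta_i^t-\theta_i^*\|^2$, a projected step of size $\eta_t$ satisfies
$$\langle g_i^t,\theta_i^t-\theta_i^*\rangle\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t}2\|g_i^t\|^2 .$$

(a) Take $\eta_t=\|\mathcal C\|/(H_i\sqrt T)$ and average the iterates uniformly. Summing over $t$ bounds the excess risk of task $i$ by $\|\mathcal C\|(H_i/\sqrt T+\Gamma\,\mathbb Er_i)$. The total is at most
$$\|\mathcal C\|\Gamma\Big(\frac{\sqrt d}\mu\sum_i\frac1{\omega_i}+|\Omega|\big(T^{-1/2}+2e^{-\Lambda}\big)\Big).$$
The last term is $O(m^2/n)$, and $m^2/n\le m\le\sum_i1/\omega_i$.

(b) Use $\langle e_i^t,\theta_i^t-\theta_i^*\rangle\le\Gamma^2r_i^2/(\lambda n_i)+\lambda n_iD_t/4$, which consumes half of the strong convexity. Following Lacoste-Julien et al. (2012), take $\eta_t=4/(\lambda n_i(t+1))$ and average with weights proportional to $t$. The terms in $D_t$ telescope, and task $i$ has excess risk at most $(4H_i^2/T+\Gamma^2\mathbb Er_i^2)/(\lambda n_i)$. The total is at most
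$$\frac{\Gamma^2}\lambda\Big(\frac{4d}{\mu^2}\sum_i\frac1{\omega_i^2n_i}+|\Omega|\Big(\frac4T+2e^{-\Lambda}\Big)\Big).$$
The last term is $O(m^2/n)$, and (2) absorbs it. ∎

### A.4 Theorem 4.2 (Privacy-utility trade-off of Algorithm 2)

Step 3 computes a greedy maximal matching. We need its alternating-path property, familiar from Karp et al. (1990).

**Lemma A.3.** *On two neighboring inputs, the sets of users surviving steps 2 and 3 differ in at most one user.*

*Proof.* After step 2 the sets differ in at most one user. Run both scans over the conflicting pairs of the larger input. Suppose the current sets differ exactly in $u$. A pair not containing $u$ is handled identically in both runs. A pair $\{u,u'\}$ changes nothing if $u'$ is absent. If $u'$ is present, the pair is deleted in exactly one run, and the sets then differ exactly in $u'$. ∎

*Privacy.* Step 1 is a propose-test-release step (Dwork and Lei, 2009). Adding a user raises $\Delta$ by 0 or 1. Consider two neighboring inputs.

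Suppose the larger has $\Delta>n_{\min}$. Then both have $\Delta\ge n_{\min}$, and each passes the test with probability at most $e^{-\epsilon n_{\min}/4}\le\delta$. Their outputs are within total variation distance $\delta$.

Otherwise both inputs have at most $2n$ users, and $|\Omega_i|\le2n_i$ for all $i$. Survivors have $\rho_{jj}\le1$ and do not conflict. Since $\omega_i^2\le1/(6C\kappa^2)$, distinct survivors satisfy $\rho_{jk}\le\frac1{4\kappa}+\frac{8}{6C\kappa}\le\frac1{2\kappa}$. Moreover,
$$\sum_{k\ne j}\rho_{jk}^2\le4n\bar\rho^2+128\kappa^2\sum_{i\in\Omega^j}2n_i\omega_i^4\le4\Big(\frac nm\Big)^2+43\kappa^2\frac nm,$$
where we used $|\Omega|\le n^{3/2}$ and $n_i\omega_i^2=n/(6m)$. Both sets of survivors are thus $K$-separated. By Lemma A.3 and Theorem 3.2, the outputs of step 4 are $(\epsilon/2,\delta)$-close. Composing with the $(\epsilon/2)$-DP test gives $(\epsilon,\delta)$-DP.

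*Utility.* We use the following Chernoff bound: a sum of independent variables in $[0,b]$ reaches $t$ with probability at most $2^{-t/b}$, whenever $t$ is at least six times its mean.

Since $\mathbb E\rho_{jj}=1/6$, we get $\Pr(\rho_{jj}>1)\le2^{-6C\kappa^2}$.

For $j\ne k$ we have $\mathbb E\rho_{jk}\le\sum_i(n_i/n)^2\omega_i^2=\bar\rho/6$. Fix a task $i_0$. The part of $\rho_{jk}$ coming from tasks with $\omega_i\le\omega_{i_0}$ exceeds $\bar\rho+8\kappa\omega_{i_0}^2$ with probability at most $2^{-8\kappa}$. If $j$ and $k$ conflict, this event occurs for their shared task of largest weight.

Take a union bound over $j,k,i_0$, using $\kappa\ge6+\log n$. With probability at least $1-n^{-2}$, no user is deleted.

In that case the graph is $K$-separated and $\Delta=0$. Theorem 3.3 applies, with $\sum_i1/(\omega_i^2n_i)=6m^2/n$ and $\Lambda=O(\log(\kappa n/m))$. The test fails with probability at most $n^{-4}$, and the output $0$ has excess loss at most $|\Omega|/\lambda$, so this case is negligible. ∎

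### A.5 Theorem 4.3 (Lower bounds)

We use the following reverse tail bound (Ledoux and Talagrand, 1991, eq. (4.2)). There is a universal $C_0\ge1$ such that, for independent uniform signs $\sigma_i$ and $w=\sum_ic_i^2$,
$$t\ge C_0\sqrt w\ \text{ and }\ t\max_i|c_i|\le w/C_0\quad\Longrightarrow\quad\Pr\Big(\sum_ic_i\sigma_i>t\Big)\ge e^{-C_0t^2/w}.\tag{3}$$

**The instance.** The quantity $\frac nm\sum_{i\in\Omega^j}1/n_i$ has mean 1 and independent terms of size at most $1/(C\kappa^2)$. By Chernoff bounds, with probability at least $1-n^{-2}$ it lies in $[\frac12,2]$ for every $j$. Fix such a graph.

In each part we will choose a number $l\le\kappa$ that exceeds any required constant once $C$ is large. Put
$$V=\epsilon^2/l,\qquad c_i^2=\frac{Vn}{mn_i},\qquad\eta=\frac1{32C_0}.$$
Then $\sum_{i\in\Omega^j}c_i^2\in[V/2,2V]$ for all $j$, and $\max_ic_i\le\epsilon/(\kappa\sqrt{Cl})\le1/8$. Consequently the hypotheses of (3) hold whenever $w\in[V/2,2V]$ and $t\in\{8\epsilon,24\epsilon\}$.

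In both parts $n_i\ge d$. Split each $\Omega_i$ into $d$ *cells* $u=(i,a)$ of sizes $n_u\le2n_i/d$. Give the users of cell $(i,a)$ the $a$-th basis vector as their feature, and let all labels be independent uniform signs. Then $\|\theta_i^*\|\le1$. Writing $\hat\theta_u$ for coordinate $a$ of $\hat\theta_i$, the excess loss is
$$\sum_u\frac{z_u^2}{n_u+n_i},\qquad z_u=(n_u+n_i)\hat\theta_u-\sum_{j\in u}y_{ij}.$$

For each cell draw, independently, $R_u$ uniform on $[\frac1{4c_i},\frac1{2c_i}]$ and $U_u$ uniform on $[-\frac1{c_i},\frac1{c_i}]$. Call $u$ *bad* if $|z_u|>R_u$, and let $N$ be the number of bad cells. A bad cell costs at least $1/(32c_i^2n_i)=m/(32Vn)$. So if $\mathbb EN\ge\eta md/8$, the average excess risk is $\Omega(dm^2l/(n\epsilon^2))$, as required. We assume from now on that
$$\mathbb EN<\eta md/8,\tag{4}$$
and derive a contradiction.

Give the edge $(i,j)$ the *weight* $c_i^2$. The total weight is $nV$, and each cell has weight at most $2Vn/(md)$.

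**The attack.** For an edge $(i,j)$ in cell $u$, let
$$e_{ij}=y_{ij}\operatorname{sign}(z_u+U_u).$$
Let $P$ be the experiment above. In experiment $Q_j$, the algorithm receives fresh labels $\tilde y_{ij}$ in place of those of user $j$, while $z$, $e$ and badness are still computed from $y$. Replacing a user takes one removal and one addition. So every $[0,1]$-valued function $f$ of $(\hat\theta,y,R,U)$ and independent randomness satisfies
$$\mathbb E_Pf\le e^{2\epsilon}\,\mathbb E_{Q_j}f+4\delta.\tag{5}$$

Under $Q_j$, let $\tilde z$ be the error vector for the labels that the algorithm saw. Then $(\tilde z,R)$ has the law that $(z,R)$ has under $P$. In the cells of user $j$ we have $z_u=\tilde z_u+\tilde y_{ij}-y_{ij}$.

Let $\mathcal F$ be generated by everything except $U$ and the true labels of $j$. If $|\tilde z_u+\tilde y_{ij}+U_u|<1$ then $e_{ij}=-1$, and otherwise $e_{ij}$ is a uniform sign. This proves the following.

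$(\ast)$ *Under $Q_j$ and given $\mathcal F$, the signs $e_{ij}$, $i\in\Omega^j$, are independent with nonpositive means. The mean is exactly $-c_i$ if $|\tilde z_u|\le R_u+2$.*

**Part (a).** Take $l=\log(n/(md))/(512C_0)$ and $p=e^{-128C_0l}=(md/n)^{1/4}$. Note that $\delta\le p^2$.

Let $Z_j=\sum_{i\in\Omega^j}c_ie_{ij}$. Let $p_j$ be the probability that this sum would exceed $8\epsilon$ if its signs were independent and uniform. By (3), $p_j\ge p$.

Let $V_j^{\rm bad}$ be the weight of the edges of $j$ that lie in bad cells, and define
$$g_j=\big(1-V_j^{\rm bad}/(\eta V)\big)_+,\qquad\bar g_j=\mathbb E_Pg_j,\qquad f_j=g_j\mathbf 1\{Z_j>8\epsilon\}.$$
By (4), the average of $1-\bar g_j$ over users is at most $2\,\mathbb EN/(\eta md)<1/4$. So the set $A=\{j:\bar g_j\ge\frac12\}$ has at least $n/2$ members.

*Privacy makes $f_j$ small.* Under $Q_j$, let $J=\{i\in\Omega^j:|\tilde z_u|>R_u+2\}$ and $g_j^+=(1-\sum_{i\in J}c_i^2/(\eta V))_+$. These are $\mathcal F$-measurable. The cells in $J$ are bad, so $g_j\le g_j^+$. Since $R_u$ has density $4c_i$,
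$$\mathbb E_{Q_j}g_j^+\le\bar g_j+\frac1{\eta V}\sum_{i\in\Omega^j}c_i^2\cdot8c_i\le\bar g_j+\frac\epsilon2\le e^\epsilon\bar g_j\qquad(j\in A).$$

Condition on $\mathcal F$, and suppose $g_j^+>0$. By $(\ast)$, replacing the signs in $J$ by uniform ones can only increase the probability that $Z_j>8\epsilon$. After this replacement there are two cases.

- The terms in $J$ sum to more than $4\epsilon$. By Hoeffding's inequality this has probability at most $e^{-8\epsilon^2/(\eta V)}=p^2$.
- The other terms sum to more than $4\epsilon$. On this event the likelihood ratio against uniform signs is $\prod_{i\notin J}(1-c_ie_{ij})\le e^{-4\epsilon}$.

Hence $Q_j(Z_j>8\epsilon\mid\mathcal F)\le e^{-4\epsilon}p_j+p^2$. With (5), this gives
$$\mathbb E_Pf_j\le e^{-\epsilon}\bar g_jp_j+25p^2\qquad(j\in A).\tag{6}$$

*Counting makes $f_j$ large.* The functions $f_j$ depend on $(\hat\theta,R,U)$ only through the signs of $z_u+U_u$ and the set of bad cells. There are at most $4^{md}$ such patterns.

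For a fixed pattern, each $g_j$ is a constant in $[0,1]$. The events $Z_j>8\epsilon$ are then independent across users, with probabilities $p_j$. So $\sum_{j\in A}(g_jp_j-f_j)$ is centered and sub-Gaussian with variance proxy $n/4$. Its maximum over all patterns has expectation at most $\sqrt{nmd}=np^2$. Therefore
$$\sum_{j\in A}\mathbb E_Pf_j\ge\sum_{j\in A}\bar g_jp_j-np^2 .$$

Combining this with (6) gives $(1-e^{-\epsilon})\,np/4\le26np^2$, so $p\ge\epsilon/208$. This contradicts $n\ge Cmd/\epsilon^4$.

**Part (b).** Take $l=\log(1/\delta)/(2304C_0)$. For a task-by-task algorithm, the signs $e_{ij}$, $i\in\Omega^j$, are independent under both $P$ and $Q_j$. Call their means $b_{ij}$ and $b'_{ij}$, and let $\pi_u=P(u\text{ is bad})$.

By $(\ast)$, $b'_{ij}\le-c_i(1-\pi_u)$. The labels in a cell are orthonormal, so Bessel's inequality gives $\sum_{j\in u}b_{ij}^2\le1$.

Call an edge *exposed* if $\pi_u\le\frac12$ and $|b_{ij}|\le c_i/4$. An exposed edge has $b_{ij}-b'_{ij}\ge c_i/4$. By (4), the cells with $\pi_u>\frac12$ have total weight at most $nV/4$. By the Bessel bound, the edges with $|b_{ij}|>c_i/4$ have total weight at most $16md\le nV/4$. So some user $j$ has exposed edges of total weight in $[V/2,2V]$.

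For each of these edges, independently draw a sign $\sigma_i$ with conditional mean
$$\frac{c_i}8\cdot\frac{e_{ij}-b_{ij}}{b_{ij}-b'_{ij}}\in[-1,1].$$
The signs $\sigma_i$ are independent. They are uniform under $P$, and have means $-c_i/8$ under $Q_j$.

On the event $E=\{\sum_ic_i\sigma_i>24\epsilon\}$, their likelihood ratio is $\prod_i(1-c_i\sigma_i/8)\le e^{-3\epsilon}$. So (5) gives $P(E)\le e^{-\epsilon}P(E)+4\delta$, and hence $P(E)\le8\delta/\epsilon$. On the other hand, (3) gives $P(E)\ge e^{-1152C_0l}=\sqrt\delta$. These are incompatible, because $\delta\le1/n<\epsilon^2/64$. ∎
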